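\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\def \cD{{\mathcal{D}}}
\def \cV{{\mathcal{V}}}
\def \cH{{\mathcal{H}}}
\def \bX{{\mathbf{X}}}
\def \bY{{\mathbf{Y}}}
\def \St{{\tilde{S}}}
\def \Sh{{\hat{S}}}
\DeclareMathOperator{\tr}{tr}

\title{Adaptive Sparse Recovery under a \\ Received-Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the sample complexity of adaptive compressive sensing when the power constraint is placed on the noiseless output $\langle X,\beta\rangle$ instead of the sensing vector $X$. For any bounded set of signals, we show that adaptive linear measurements resolve metric entropy at the capacity $C$ of the output channel, up to a dimension-free overhead. We then obtain sharp thresholds for exact recovery of a support of size $K$ among $N$ variables, whenever $K\to\infty$ and $K\le N/2$. For $\pm1$ coefficients the threshold is $\log\big(2^K\binom NK\big)/C$. For Gaussian and other smooth coefficient laws it is $\big(\log\binom NK+\frac K2\log\log N\big)/C$, where the second term is information about the coefficients that no linear design can avoid acquiring. Nonadaptive designs need $\Omega(K\log N)$ and $\Omega(K^3\log N)$ measurements respectively. Contrary to a remark of Aksoylar and Saligrama, the gain from adaptivity under this constraint is therefore unbounded.
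\end{abstract}

\section{Introduction}

How much an adaptive design gains in sparse recovery depends on which resource is limited. In compressive sensing (CS) one usually limits the energy of the sensing vectors $X$, and adaptivity helps by steering this energy toward the support of the signal $\beta$. Aksoylar and Saligrama \cite[Sec.~IV-C]{AS} remark that no improvement would be possible if the power of $\langle X,\beta\rangle$ were limited instead, since steering is then useless. This second limit corresponds to a common definition of SNR in the nonadaptive literature \cite{SBB,FRG}, and it models a receiver with limited dynamic range. We ask how many adaptive measurements are needed under it.

We consider $T$ observations with IID standard Gaussian noise and received power at most $P$,
\begin{equation}\label{eq:model}
Y^{(t)}=\langle X^{(t)},\beta\rangle+W^{(t)},\qquad \frac1T\sum_{t=1}^T E\langle X^{(t)},\beta\rangle^2\le P .
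\end{equation}
The aim is to recover the support $S$ of a $K$-sparse vector $\beta\in\mathbb R^N$. Each observation carries at most $C=\frac12\log(1+P)$ nats, so the lower bound of \cite{AS} gives $T\ge(1-o(1))\log\binom NK/C$.

Our first result is that linear measurements can work at rate $C$ for an arbitrary prior on a bounded set. The design makes each sensing vector orthogonal to the posterior mean and amplifies what remains, after a few steps that make the output nearly Gaussian.

We then find the number of measurements for exact support recovery up to a factor $1+o(1)$, for sublinear and linear sparsity alike. For fixed $P$ the results are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Coefficients & Adaptive (necessary and sufficient) & Nonadaptive (necessary)\\ \hline
Binary, $\pm1$ & $\big(\log\binom NK+K\log2\big)/C$ & $\Omega(K\log N)$\\
Smooth, e.g.\ Gaussian & $\big(\log\binom NK+\frac K2\log\log N\big)/C$ & $\Omega(K^3\log N)$
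\end{tabular}
\end{center}
For $K=\Theta(N)$, the adaptive sample complexity is thus $\Theta(N)$ in the first case and $\Theta(N\log\log N)$ in the second. No lower bound on the magnitudes of the smooth coefficients is assumed.

Capacity arguments have long been used for lower bounds in CS \cite{SBB,ASZ}. Nonadaptive designs attain capacity in special cases, such as fixed $K$ with equal magnitudes \cite{JKR} or approximate recovery with known magnitudes \cite{JB,RXZ}. For exact recovery they are in general limited by the weakest coefficient \cite{FRG,ASZ,SC,NT}. Adaptive support recovery has mainly been studied under a constraint on sensing energy, where a factor $\log N$ in the required SNR improves to $\log K$ \cite{Castro,MN,CT}; see also \cite{ACD}. Designs driven by the posterior appear in \cite{JXC,BPX}. Subtracting the current estimate and amplifying the error is the idea of Schalkwijk and Kailath \cite{SK}, and it is used in 1-bit CS in \cite{BFNPW}. We are not aware of earlier sharp thresholds for adaptive support recovery under \eqref{eq:model} with growing $K$.

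The results also show the role of the latent coefficients, which the bound of \cite{AS} reveals to the decoder. Although only $S$ is requested, a linear design cannot find it without partly learning the coefficients, and this uses up capacity.

\section{A Received-Power Framework for Sparse Recovery}

We fix $P\in(0,\infty)$ and let $K\to\infty$ with $K\le N/2$. Logarithms are natural. The set $S$ is uniform among the subsets of size $K$, and the coefficients $\beta_j$, $j\in S$, are IID from a fixed known law with mean zero and variance one. They are \emph{binary} if this law is uniform on $\{-1,+1\}$, as in \cite{AS}. They are \emph{smooth} if it has a positive density $f$ such that $\log f(x)+\Lambda x^2/2$ is convex for some $\Lambda>0$. After normalization, examples are the Gaussian, logistic and finite-variance Student laws, and any finite-variance law convolved with a Gaussian. Constants in $O(\cdot)$ depend only on $P$, the coefficient law and any parameters shown as subscripts.

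An adaptive design chooses the row $X^{(t)}$ as a function of a random seed and $Y^{(1:t-1)}$. We write $\bX$ for the resulting matrix, $\bY$ for the observation vector and $\cD$ for the data, that is, the seed together with $\bY$. The decoder outputs $\Sh(\cD)$, and $P_e=\Pr(\Sh\ne S)$.

Let $\phi$ be the standard normal density. For a fixed seed and \emph{any} signal $b\in\mathbb R^N$, the density of $\bY$ is
\begin{equation}\label{eq:lik}
p_b(y)=\prod_{t=1}^T\phi\big(y_t-\langle X^{(t)}(y),b\rangle\big).
\end{equation}
For fixed $y$, its logarithm is a concave quadratic function of $b$, even though the design is adaptive. The chain rule and the maximum entropy property of the Gaussian \cite{cover} give
\begin{equation}\label{eq:cap}
I(\beta;\cD)\le\sum_{t=1}^T\big(h(Y^{(t)})-h(W^{(t)})\big)\le TC .
\end{equation}

For comparison, we record the standard nonadaptive bound \cite{FRG,ASZ,SC} in our setting.

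\begin{theorem}[Nonadaptive lower bound]\label{thm:na}
If $\bX$ is independent of $\beta$ and of the noise, satisfies \eqref{eq:model} and has $P_e\to0$, then $T=\Omega(K\log N)$ for binary coefficients and $T=\Omega(K^3\log N)$ for smooth coefficients.
\end{theorem}

\begin{IEEEproof}
The constraint reads $E\|\bX\|_F^2/N\le TP/K$. Let $J\in S$ index the coefficient of smallest magnitude, with ties broken at random. Reveal the value $\beta_J$ and the vector $\beta-\beta_Je_J$. Then $J$ is uniform on $N-K+1$ positions. Fano's inequality, with the law in which $\beta_J$ is deleted as reference, gives
\[ (1-P_e)\log(N-K+1)-\log2\le\tfrac12E\|\beta_J\bX e_J\|^2\le\frac{TP}{2K}E\beta_J^2 . \]
In the binary case $E\beta_J^2=1$. In the smooth case $\Pr(|\beta_j|>x)\le1-ax$ on $[0,1]$ for some $a>0$, so $E\beta_J^2\le2/(aK)^2+(1-a)^{K-1}=O(K^{-2})$.
\end{IEEEproof}

\section{An Upper Bound for Adaptive Recovery}

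In this section the signal need not be sparse. For a subset $\cV$ of the Euclidean unit ball of $\mathbb R^N$, let $H_\cV(r)$ be the logarithm of the least number of balls of radius $r$ that cover $\cV$. The letter $G$ always denotes a fresh standard Gaussian vector.

\begin{theorem}[Adaptive upper bound]\label{thm:main}
For each $\epsilon\in(0,1)$ there is $c=c(P,\epsilon)\ge1$ with the following property. Let the signal $v$ have any known distribution on $\cV$, and let $D,\xi\in(0,1)$. There is an adaptive design with
\[ n=\left\lceil(1+\epsilon)\frac{H_\cV\big(\sqrt{\xi D/c}\,\big)}{C}+\frac{c}{\xi^2D^4}\right\rceil \]
rows, each of expected received power at most $P$, that gives up with probability at most $\xi$ and otherwise returns $m$ with $E[\,\|v-m\|^2\mid\cD\,]\le D$. Given any past, each row satisfies
\begin{equation}\label{eq:gain}
E\langle X^{(t)},w\rangle^2\le2P\|w\|^2/D\quad\text{for all }w\in\mathbb R^N .
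\end{equation}
\end{theorem}

The first term is optimal up to a constant factor in the radius. Indeed, let $v$ be uniform on a maximal $r$-separated subset of $\cV$. By \eqref{eq:cap} and Fano's inequality, error below $r/2$ with probability $1-\xi$ requires $((1-\xi)H_\cV(r)-\log2)/C$ measurements.

We need an entropic form of the fact that random projections of a thin-shell distribution are nearly Gaussian \cite{DF,Reeves}.

\begin{lemma}\label{lem:clt}
There is $\delta=\delta(P,\epsilon)>0$ such that the following holds in every dimension. If $Z,Z'$ are IID with $E(\|Z\|^2-P)^2\le\delta^2$ and $E\langle Z,Z'\rangle^2\le\delta^2$, then $I(Z;\langle G,Z\rangle+W\mid G)\ge(1-\epsilon/4)C$.
\end{lemma}

\begin{IEEEproof}
Take any sequence of such laws with $\delta\to0$, and let $q_G(y)=E_Z\,\phi(y-\langle G,Z\rangle)$. The first two moments of $q_G(y)$ are expectations of bounded continuous functions of the Gram matrix of $(Z,Z')$, which tends to $PI_2$ in probability. They therefore tend to $q(y)$ and $q(y)^2$, where $q$ is the $\mathcal N(0,1+P)$ density. Hence $q_G(y)\to q(y)$ in probability. Since $0\le q_G\le1$, bounded convergence and Fatou's lemma give $\liminf\int E[-q_G\log q_G]\,dy\ge h(q)=h(W)+C$.
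\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Put $\kappa=D\min\{1/2,\delta/(6P)\}$. Let $m$ and $\Sigma$ be the current posterior mean and covariance of $v$, and let $\nu$ be the posterior variance of $\|v\|^2$. The design begins with $n_0=\lceil6(1+P)^2/(P^2\kappa^2\xi)\rceil$ rows $\sqrt P\,G$. It then repeatedly applies the first of the following rules whose condition holds.
\begin{enumerate}
\item If $\tr\Sigma\le D$, return $m$.
\item If $\nu>\kappa^2$, or if $n$ rows have been used, give up.
\item If the top eigenvalue $\lambda$ of $\Sigma$ exceeds $\kappa^2$, use the row $\sqrt P\,u$, where $u$ is a corresponding unit eigenvector.
\item Otherwise use the row $\sqrt{P/s}\,\Pi G$, where $\Pi$ is the orthogonal projection onto $m^\perp$ and $s=\tr(\Pi\Sigma\Pi)$.
\end{enumerate}
After termination we pad with zero rows up to time $n$. In rule 4 we have $s\ge D-\kappa^2\ge D/2$, and the posterior mean of $\|\Pi v\|^2$ equals $s$. Thus \eqref{eq:gain} holds, and every row has received power at most $P$ in expectation given the past. It remains to bound the probability of giving up.

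The first $n_0$ outputs give the unbiased estimate $(n_0^{-1}\sum_t(Y^{(t)})^2-1)/P$ of $\|v\|^2$, with variance at most $\kappa^2\xi/3$. Since $\nu$ is a nonnegative supermartingale, it exceeds $\kappa^2$ at some time $t\ge n_0$ with probability at most $\xi/3$.

The trace of $\Sigma$ is also a supermartingale, and it starts at most at $1$. By comparison with the best linear estimator, rule 3 decreases it in conditional expectation by at least $P\lambda^2/(1+P\lambda)\ge P\kappa^4/(1+P)$. By Markov's inequality, except with probability $\xi/3$ this rule is used at most $n_3=3(1+P)/(P\kappa^4\xi)$ times.

We next show that rule 4 is nearly as informative as possible. Its output is $\langle G,Z\rangle+W$ with $Z=\sqrt{P/s}\,\Pi v$. Under the posterior, $E\|Z\|^2=P$ and
\[ E\langle Z,Z'\rangle^2=(P/s)^2\|\Pi\Sigma\Pi\|_F^2\le P^2\kappa^2/s\le\delta^2 . \]
Moreover $\|\Pi v\|^2=\|v\|^2-\langle v,m/\|m\|\rangle^2$, with the last term absent if $m=0$. The first term has standard deviation at most $\kappa$. The second has standard deviation at most $2\kappa$, since $\lambda\le\kappa^2$ and squaring is $2$-Lipschitz on $[-1,1]$. So $\|Z\|^2$ has standard deviation at most $3\kappa P/s\le\delta$, and Lemma \ref{lem:clt} applies.

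Let $n_4$ be the number of uses of rule 4. Let $q_t$ be the density of $Y^{(t)}$ given the past and the current row, so that $\bar p=\prod_tq_t$ is the average of \eqref{eq:lik} over the prior. Given the past, $-\log q_t(Y^{(t)})$ has mean at least $h(W)$, and at least $h(W)+(1-\epsilon/4)C$ under rule 4. Its second moment is $O(1)$, because $q_t\log^2q_t=O(q_t^{3/4})$ and, by H\"older's inequality,
\[ \int q_t^{3/4}\le\Big(\int(1+y^2)q_t\Big)^{3/4}\Big(\int(1+y^2)^{-3}\Big)^{1/4}. \]
Centering $-\log q_t(Y^{(t)})$ and $\log\phi(W^{(t)})$ therefore gives
\begin{equation}\label{eq:low}
\log\frac{p_v(\bY)}{\bar p(\bY)}=\sum_{t=1}^n\log\frac{\phi(W^{(t)})}{q_t(Y^{(t)})}\ge(1-\epsilon/4)Cn_4+\Delta ,
\end{equation}
where $\Delta$ is a sum of two martingales and $E|\Delta|=O(\sqrt n)$.

We now bound the same quantity from above. Put $r^2=\xi D/c$ and $H=H_\cV(r)$. Let $U$ be the center nearest to $v$ in an optimal cover, let $\pi$ be the law of $U$, and let $\bar p_U$ be the average of \eqref{eq:lik} over the prior conditioned on $U$. Since $\bar p\ge\pi(U)\bar p_U$,
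\begin{equation}\label{eq:up}
\log\frac{p_v(\bY)}{\bar p(\bY)}\le\log\frac1{\pi(U)}+L,\qquad L=\log\frac{p_v(\bY)}{\bar p_U(\bY)} .
\end{equation}
We have $\Pr(\log(1/\pi(U))>H+x)\le e^{-x}$. Replacing $\bar p_U$ by the density $p_U$ of the signal $U$ can only increase $EL$, so by \eqref{eq:gain},
\[ EL\le\tfrac12\sum_tE\langle X^{(t)},v-U\rangle^2\le nP\xi/c . \]
Also $EL^+\le EL+1$, because $Ee^{-L}=1$. Combining \eqref{eq:low} and \eqref{eq:up} and using $n\ge c/\xi^2$, we get
\[ E\big[\big((1-\epsilon/4)Cn_4-H\big)^+\big]\le nP\xi/c+O(\sqrt n)=O(n\xi/\sqrt c). \]
For large $c$, it follows that $(1-\epsilon/4)n_4\le H/C+\epsilon n/4$ except with probability $\xi/3$.

Outside the three exceptional events, giving up requires $n\le n_0+n_3+n_4$, and hence
\[ (1-\epsilon/2)n\le H/C+n_0+n_3 . \]
Here $n_0+n_3=O_\epsilon(1/(\xi D^4))$ does not depend on $c$, and $(1-\epsilon/2)(1+\epsilon)\ge1$. For large $c$ this contradicts the choice of $n$.
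\end{IEEEproof}

Reeves and Pfister \cite{RP} use Gaussian approximation of posterior projections to compute the information in a nonadaptive measurement. Reducing the posterior covariance with a few observations is the idea behind the decompositions in \cite{Eldan}. Here these ideas are combined with cancellation of the mean, so that the information per measurement stays near $C$ as the error shrinks.

\section{Applications}

We now turn to exact support recovery. We first give one tool for lower bounds and one for upper bounds, and then treat binary and smooth coefficients.

The first tool compares the signal with sparser ones, as in \cite{Castro}, but it does not require the decoder to succeed on them. For $\St\subset S$, let $\beta^\St$ be $\beta$ with the entries outside $\St$ set to zero. Let $\bar p_\St$ be the average of $p_b$ over signals $b$ with support $\St$ and IID coefficients.

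\begin{lemma}\label{lem:del}
For every design, decoder and $1\le i\le K$, with sums over $\St\subset S$ of size $K-i$,
\[ E\Big[\mathbf 1\{\Sh=S\}\sum_\St\frac{p_{\beta^\St}(\bY)}{p_\beta(\bY)}\Big]
=E\Big[\mathbf 1\{\Sh=S\}\sum_\St\frac{\bar p_\St(\bY)}{\bar p_S(\bY)}\Big]\le e^{-i(i-1)/(2K)} . \]
\end{lemma}

\begin{IEEEproof}
Given the seed, both expectations equal
\[ \binom NK^{-1}\sum_{|\St|=K-i}\ \sum_{S\supset\St}\int\mathbf 1\{\Sh(y)=S\}\,\bar p_\St(y)\,dy\le\frac{\binom N{K-i}}{\binom NK}\le\prod_{a=0}^{i-1}\Big(1-\frac aK\Big). \]
The first inequality holds because the events $\{\Sh=S\}$ are disjoint, and the second because $K\le N/2$.
\end{IEEEproof}

The second tool turns a small squared error into a list of indices that are certainly nonzero. Suppose a fixed vector $w$ is measured with $n$ rows $BG_1,\dots,BG_n$, where $B$ is symmetric and invertible. The outputs $Y_a$ are IID Gaussian with variance $\sigma^2=1+\|Bw\|^2$. Put $\hat\sigma^2=\frac1n\sum_aY_a^2$ and $z=\frac1n\sum_aY_aB^{-1}G_a$, so that $Ez=w$. Products of jointly Gaussian variables are sub-exponential. Bernstein's inequality \cite[Sec.~2.8]{V} thus gives an absolute constant $c_0$ such that, if $n\ge c_0\log N$, then with probability at least $1-N^{-20}$,
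\begin{equation}\label{eq:bern}
\tfrac12\sigma^2\le\hat\sigma^2\le2\sigma^2,\qquad |z_j-w_j|\le s_j:=c_0\hat\sigma\|B^{-1}e_j\|\sqrt{\frac{\log N}n}\quad\text{for all }j .
\end{equation}

We say that a procedure has \emph{cost} at most $n$ if it uses at most $n$ rows and its expected received energy is at most $nP$. Costs add, and padding with zero rows turns a procedure of cost at most $T$ into a design satisfying \eqref{eq:model}. Write $\ell_k=\log(eN/k)$.

\begin{lemma}\label{lem:cert}
Let $v,\cV,\epsilon,\xi,c$ be as in Theorem \ref{thm:main}, and let $1\le k\le N$. There is an adaptive procedure returning a set $F$ with the following properties.
\begin{enumerate}
\item[(a)] Its cost is at most
\[ \frac{1+\epsilon}C\,H_\cV\Big(\sqrt{\xi^5/(c\ell_1)}\Big)+O(\xi k\ell_k+\log N)+c\,\xi^{-18}(\ell_1/\ell_k)^4 . \]
\item[(b)] With probability at least $1-2\xi-N^{-20}$, $|v_j|\le\xi/\sqrt k$ for all $j\notin F$.
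\item[(c)] If it is run on any fixed $w\in\mathbb R^N$, then $F\subset\operatorname{supp}(w)$ with probability at least $1-N^{-20}$, and each row has expected received power $O(\xi^{-4}\ell_1\|w\|^2)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Run the design of Theorem \ref{thm:main} with $D=\xi^4\ell_k/\ell_1$, and return $F=\emptyset$ if it gives up. Otherwise set $d^2=D/\xi$ and $B^{-1}=dI+mm^\top/\|m\|$, with $B^{-1}=dI$ if $m=0$. Take $n=\lceil c_1(\xi k\ell_k+\log N)\rceil$ rows $BG$, where $c_1$ is a large absolute constant, and return $F=\{j:|z_j|>s_j\}$.

We have $\|B\|\le1/d$ and $\|Bv\|\le1+\|v-m\|/d$. So the new rows have expected received power at most $4$, which gives (a). Part (c) follows from \eqref{eq:gain}, \eqref{eq:bern} and the bound on $\|B\|$.

For (b), Markov's inequality shows that, with the stated probability, the design does not give up, $\|v-m\|\le d$ and \eqref{eq:bern} holds. Then $\hat\sigma^2\le10$ and $\|B^{-1}e_j\|\le d+|m_j|\le2d+|v_j|$. With $\eta=c_0\sqrt{10\log N/n}$, every $j\notin F$ satisfies
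\[ |v_j|\le2s_j\le2\eta(2d+|v_j|). \]
For large $c_1$ we have $\eta\le1/4$ and $8\eta d\le\xi/\sqrt k$, so $|v_j|\le8\eta d\le\xi/\sqrt k$.
\end{IEEEproof}

The overhead terms in (a) will be negligible. Treating $K\le\sqrt N$ and $K>\sqrt N$ separately shows that, for every fixed $a$,
\begin{equation}\label{eq:over}
(\log K)^a\big(\log N+(\ell_1/\ell_K)^4\big)=o(K\ell_K).
\end{equation}

\subsection{Binary Coefficients}

\begin{theorem}\label{thm:bin}
For binary coefficients let $\cH=\log\binom NK+K\log2$. There are adaptive designs satisfying \eqref{eq:model} with $T=(1+o(1))\cH/C$ and $P_e\to0$. All adaptive designs satisfying \eqref{eq:model} with $P_e\to0$ have $T\ge(1-o(1))\cH/C$.
\end{theorem}

\begin{IEEEproof}
Apply Lemma \ref{lem:cert} to $v=\beta/\sqrt K$ with $k=K$. The metric entropy is at most $\cH$ at every radius, and $K\ell_K=O(\cH)$. By \eqref{eq:over}, the cost is at most $(1+\epsilon+O(\xi)+o(1))\cH/C$. Nonzero entries of $v$ have magnitude $1/\sqrt K$, so (b) and (c) give $F=S$ with probability at least $1-2\xi-o(1)$. Now let $\epsilon,\xi\to0$ slowly.

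For the lower bound, we show that recovering the support forces recovery of almost all signs. Draw $\beta'$ from the posterior, independently of $\beta$ given $\cD$. Both vectors have support $\Sh$ with probability at least $1-2P_e$. Let $\mathcal E$ be the event that this occurs and that they differ in $i>K^{2/3}$ signs. By exchangeability,
\[ \Pr(\mathcal E)\le2\Pr\big(\mathcal E,\ p_{\beta'}(\bY)\ge p_\beta(\bY)\big). \]
On the latter event, the midpoint of $\beta$ and $\beta'$ is $\beta^\St$ for a set $\St$ of size $K-i$. Log-concavity of \eqref{eq:lik} gives $p_{\beta^\St}(\bY)\ge p_\beta(\bY)$. Lemma \ref{lem:del} then yields
\[ \Pr(\mathcal E)\le2\sum_{i>K^{2/3}}e^{-i(i-1)/(2K)}\to0 . \]
So with probability $1-o(1)$, $\beta$ lies in a list of at most $(K+1)^{K^{2/3}}=e^{o(K)}$ vectors determined by $\beta'$. Fano's inequality gives $I(\beta;\cD)\ge I(\beta;\beta')\ge(1-o(1))\cH$, and we conclude by \eqref{eq:cap}.
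\end{IEEEproof}

\subsection{Smooth Coefficients}

\begin{theorem}\label{thm:smooth}
For smooth coefficients, both conclusions of Theorem \ref{thm:bin} hold with
\[ \cH=\log\binom NK+\frac K2\log\log N . \]
\end{theorem}

The threshold does not depend on the density $f$. Note that now $K=o(\cH)$ and $K\ell_K=O(\cH)$. We use two properties of any positive density $g$ for which $\log g(x)+x^2/(2\gamma)$ is convex:
\begin{equation}\label{eq:semi}
g(x)\le(2\pi\gamma)^{-1/2},\qquad g(0)\ge\sqrt{2\pi\gamma}\,g(x)^2e^{-x^2/\gamma}\quad\text{for all }x .
\end{equation}
For the first, integrate the supporting-line bound $g(y)\ge g(x)\exp\big(a(y-x)-(y-x)^2/(2\gamma)\big)$, which holds for some $a$. For the second, convexity at $0,x,2x$ gives $g(0)g(2x)\ge g(x)^2e^{-x^2/\gamma}$. In particular, $f$ is bounded.

\begin{IEEEproof}[Proof of the lower bound]
We have $I(\beta;\cD)=I(S;\cD)+I(\beta_S;\cD\mid S)$, and the first term is at least $(1-o(1))\log\binom NK$ by Fano's inequality. For the second term, let $\bX_S$ be the submatrix of columns in $S$ and define
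\[ \Gamma=(\Lambda I+\bX_S^\top\bX_S)^{-1},\qquad \gamma_j=\Gamma_{jj}\le1/\Lambda,\qquad \mu=\Gamma\bX_S^\top\bY,\qquad R=(\beta_S-\mu)^\top\Gamma^{-1}(\beta_S-\mu). \]
If the same design were run with $\mathcal N(0,1/\Lambda)$ coefficients, the posterior of $\beta_S$ given $(S,\cD)$ would be $\mathcal N(\mu,\Gamma)$ by \eqref{eq:lik}. Then $R$ would be $\chi^2_K$, with $Ee^{R/4}=2^{K/2}$. The true joint law has relative entropy $O(K)$ with respect to that one, since only the prior differs. The variational formula for relative entropy therefore gives $ER=O(K)$ under the true law.

Bounding entropy by cross-entropy with $\mathcal N(\mu,\Gamma)$ gives $h(\beta_S\mid S,\cD)\le\frac12E\log\det(2\pi\Gamma)+\frac12ER$. Since $h(\beta_S\mid S)=Kh(f)$ and $\det\Gamma\le\prod_j\gamma_j$, we obtain
\begin{equation}\label{eq:had}
I(\beta_S;\cD\mid S)\ge\frac12E\sum_{j\in S}\log\frac1{\Lambda\gamma_j}-O(K).
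\end{equation}
Every term of this sum is nonnegative. We show that most $\gamma_j$ are $O(1/\log K)$.

The true posterior density of $\beta_S$ given $(S,\cD)$ is proportional to $e^{-b^\top\Gamma^{-1}b/2}\psi(b)$, where
\[ \psi(b)=e^{\langle\bX_S^\top\bY,b\rangle}\prod_{j\in S}f(b_j)e^{\Lambda b_j^2/2} \]
is log-convex. Write $Z\sim\mathcal N(0,\Gamma)$ as $Z_j\Gamma e_j/\gamma_j+Z^\perp$, with $Z^\perp$ independent of $Z_j$. The posterior density of $\beta_j$ is then
\[ f_j(x)\propto e^{-x^2/(2\gamma_j)}\,E_{Z^\perp}\psi\big(x\Gamma e_j/\gamma_j+Z^\perp\big). \]
An average of log-convex functions is log-convex, so \eqref{eq:semi} applies to $f_j$ with $\gamma=\gamma_j$. Bayes' formula also gives the Savage--Dickey identity \cite{Dickey},
\[ \frac{\bar p_{S\setminus\{j\}}(\bY)}{\bar p_S(\bY)}=\frac{f_j(0)}{f(0)} . \]

Fix $M>1$, and call $j\in S$ \emph{typical} if $|\beta_j|\le M$ and $f_j(\beta_j)\ge M^{-2}$. Since $\beta_j$ has variance one and conditional density $f_j$, the expected number of other indices in $S$ is at most $K(M^{-2}+2/M)$. If $j$ is typical and $\gamma_j>4M^2/\log K$, then \eqref{eq:semi} at $x=\beta_j$ gives, for large $K$,
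\[ \frac{f_j(0)}{f(0)}\ge\frac{\sqrt{2\pi\gamma_j}}{M^4f(0)}K^{-1/4}\ge K^{-1/2}. \]
By Lemma \ref{lem:del} with $i=1$, the expected number of such indices is at most $\sqrt K+KP_e$. Hence \eqref{eq:had} gives
\[ I(\beta_S;\cD\mid S)\ge\frac K2\Big(1-\frac3M-o(1)\Big)\log\log K . \]
We let $M\to\infty$ and use \eqref{eq:cap}. We may replace $\log\log K$ by $\log\log N$: they differ by at most $\log2$ if $K\ge\sqrt N$, and otherwise $K\log\log N=o\big(\log\binom NK\big)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound]
We identify the large coefficients, exclude them from later rows and repeat at a smaller scale. Fix $\epsilon\in(0,1)$ and $\xi\in(0,1/12]$. Set $\tau_0=2$, $k_0=K$ and
\[ \tau_i=6\xi\,4^{1-i},\quad k_i=\lfloor K\sqrt{\tau_i}\rfloor\quad(i\ge1),\qquad \rho_i=\tau_i\sqrt{k_i},\quad \xi_i=\frac\xi{(i+1)^2}\quad(i\ge0). \]
We run a stage for each $i$ with $k_i\ge1$, so there are $O(\log K)$ stages. Let $\cV_i$ be the set of vectors in the unit ball with at most $k_i$ nonzero entries. At the start of stage $i$, let $F$ be the union of the sets returned so far, and let $w$ be $\beta$ with its entries in $F$ set to zero. We can measure $w$ by setting the same entries of a row to zero. The stage has two steps.
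\begin{enumerate}
\item Measure $w$ with $\lceil c_0\log N\rceil$ rows $G/\rho_i$. Halt the whole scheme if $\hat\sigma^2>4$ or $K-|F|>k_i$.
\item Apply Lemma \ref{lem:cert} to $v=w/(3\rho_i)$ with parameters $\cV_i,k_i,\xi_i$. The prior is the conditional law of $v$ given the past data and the event $v\in\cV_i$. Halt if this event has conditional probability zero.
\end{enumerate}
The output $\Sh$ is the final set $F$.

We first bound the error probability. Since $f$ is bounded, Markov's inequality and a union bound show that, except with probability $O(\sqrt\xi)$,
\begin{equation}\label{eq:small}
|\{j\in S:|\beta_j|\le\tau_i\}|\le k_i\quad\text{for all }i\ge1 .
\end{equation}
Also $\|\beta\|\le\rho_0$ with probability $1-o(1)$. The probability that \eqref{eq:bern} ever fails, or that (b) fails in a stage with $v\in\cV_i$, is $O(\xi)+o(1)$. Outside these events we argue by induction. If $F\subset S$, $K-|F|\le k_i$ and $\|w\|\le\rho_i$, then step 1 is passed and $v\in\cV_i$. After step 2, all remaining coefficients have magnitude at most $3\xi_i\tau_i\le\tau_{i+1}$. By \eqref{eq:small}, the same three conditions then hold for $i+1$. When $k_{i+1}=0$ they give $F=S$. Thus $P_e=O(\sqrt\xi)+o(1)$.

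The constraint \eqref{eq:model} is an expectation, so we must also count the energy received on failure. Let $\mathcal B_i$ be the event that step 2 of stage $i$ is reached with $v\notin\cV_i$. If $\|w\|>3\rho_i$, then \eqref{eq:bern} gives $\hat\sigma^2>5$ in step 1. If $w$ has more than $k_i$ nonzero entries and step 1 is passed, then $F\not\subset S$. Hence $\Pr(\mathcal B_i\mid\beta)\le N^{-19}$ for large $N$. Since $\rho_i\ge K^{-2}$, part (c) shows that every row has expected received power at most $N^5\|\beta\|^2$ given $\beta$ and the data before its step. There are at most $N^2$ rows, so the expected energy received after any $\mathcal B_i$ occurs is $o(1)$.

Otherwise, the rows of step 1 have received power at most $9\rho_{i-1}^2/\rho_i^2=O_\xi(1)$ for $i\ge1$, and expected received power $1/4$ for $i=0$. By \eqref{eq:over} their total cost is $o(\cH)$, and so is the total of the overhead terms in (a).

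It remains to sum the other terms in (a). The volume bound $H_{\cV_i}(r)\le\log\binom N{k_i}+k_i\log(3/r)$ shows that stage $i$ contributes at most
\[ \frac{1+\epsilon}C\Big(\log\binom N{k_i}+\frac{k_i}2\log\ell_1\Big)+O(\xi k_i\ell_{k_i})+O_{\epsilon,\xi}\big(k_i\log(i+2)\big). \]
For $i=0$ this is $(1+\epsilon+O(\xi)+o(1))\cH/C$. For $i\ge1$ we have $k_i\le\sqrt{\tau_i}K$ and $k_i\ell_{k_i}\le\sqrt{\tau_i}K(\ell_K+\log(1/\tau_i))$. These stages therefore contribute $O(\sqrt\xi\,\cH)+O_{\epsilon,\xi}(K)$ in total. The cost is at most $(1+\epsilon+O(\sqrt\xi)+o(1))\cH/C$, and we let $\epsilon,\xi\to0$ slowly.
\end{IEEEproof}

Comparing the two terms of $\cH$ shows when the latent coefficients come for free.

\begin{corollary}
Adaptive recovery with $T=(1+o(1))\log\binom NK/C$ is possible for binary coefficients if and only if $K=o(N)$. For smooth coefficients it is possible if and only if $\log(N/K)/\log\log N\to\infty$.
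\end{corollary}

\section{Discussion}

Theorems \ref{thm:na}, \ref{thm:bin} and \ref{thm:smooth} show that adaptivity reduces the number of measurements by a factor $\Omega(\log N)$ for binary coefficients with linear sparsity, and by a factor $\Omega(K^2)$ for smooth coefficients. The reasoning in \cite{AS} is correct that concentrating power on the support brings nothing under \eqref{eq:model}. The gain comes from cancellation. A nonadaptive design keeps spending received power on what the decoder already knows, whereas an adaptive design can remove that part of the signal.

The terms $K\log2$ and $\frac K2\log\log N$ are the price of linearity, since a general encoder could send $S$ alone in about $\log\binom NK/C$ channel uses. With linear measurements the likelihood is log-quadratic in the signal. It cannot exclude the value $0$ while leaving both $+1$ and $-1$ plausible. Under a smooth prior, it cannot exclude $0$ for $K$ coefficients at once without locating most of them to within order $1/\sqrt{\log K}$.

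Our designs compute posterior moments, and we do not claim that they run in polynomial time. We have also kept $P$ fixed. The upper bound in Theorem \ref{thm:smooth} uses only that $f$ is bounded with finite variance, but the lower bound uses smoothness. We have not determined the second term for other laws, such as the uniform law. Finally, the remark in \cite{AS} also covers element-wise constraints on the sensing matrix, which we do not address.

\begin{thebibliography}{99}
\bibitem{AS} C.~Aksoylar and V.~Saligrama, ``Information-theoretic bounds for adaptive sparse recovery,'' in \emph{Proc. IEEE ISIT}, 2014, arXiv:1402.5731.
\bibitem{SBB} S.~Sarvotham, D.~Baron, and R.~G. Baraniuk, ``Measurements vs. bits: Compressed sensing meets information theory,'' in \emph{Proc. Allerton Conf.}, 2006.
\bibitem{FRG} A.~K. Fletcher, S.~Rangan, and V.~K. Goyal, ``Necessary and sufficient conditions for sparsity pattern recovery,'' \emph{IEEE Trans. Inf. Theory}, 2009.
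\bibitem{ASZ} S.~Aeron, V.~Saligrama, and M.~Zhao, ``Information theoretic bounds for compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{JKR} Y.~Jin, Y.-H. Kim, and B.~D. Rao, ``Support recovery of sparse signals,'' arXiv:1003.0888, 2010.
\bibitem{JB} A.~Joseph and A.~R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{RXZ} G.~Reeves, J.~Xu, and I.~Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' in \emph{Proc. COLT}, 2019.
\bibitem{SC} J.~Scarlett and V.~Cevher, ``Limits on support recovery with probabilistic models: An information-theoretic framework,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{NT} M.~Ndaoud and A.~B. Tsybakov, ``Optimal variable selection and adaptive noisy compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, 2020.
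\bibitem{Castro} R.~M. Castro, ``Adaptive sensing performance lower bounds for sparse signal detection and support estimation,'' \emph{Bernoulli}, 2014.
\bibitem{MN} M.~L. Malloy and R.~D. Nowak, ``Near-optimal adaptive compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{CT} R.~M. Castro and E.~T\'anczos, ``Adaptive compressed sensing for support recovery of structured sparse sets,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{ACD} E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport, ``On the fundamental limits of adaptive sensing,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{JXC} S.~Ji, Y.~Xue, and L.~Carin, ``Bayesian compressive sensing,'' \emph{IEEE Trans. Signal Process.}, 2008.
\bibitem{BPX} G.~Braun, S.~Pokutta, and Y.~Xie, ``Info-greedy sequential adaptive compressed sensing,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2015.
\bibitem{SK} J.~P.~M. Schalkwijk and T.~Kailath, ``A coding scheme for additive noise channels with feedback, Part I,'' \emph{IEEE Trans. Inf. Theory}, 1966.
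\bibitem{BFNPW} R.~G. Baraniuk, S.~Foucart, D.~Needell, Y.~Plan, and M.~Wootters, ``Exponential decay of reconstruction error from binary measurements of sparse signals,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{DF} P.~Diaconis and D.~Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, 1984.
\bibitem{Reeves} G.~Reeves, ``Conditional central limit theorems for Gaussian projections,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{RP} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{Eldan} R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Relat. Fields}, 2020.
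\bibitem{V} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{Dickey} J.~M. Dickey, ``The weighted likelihood ratio, linear hypotheses on normal location parameters,'' \emph{Ann. Math. Statist.}, 1971.
\end{thebibliography}

\end{document}
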